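# Approximation via Cross-Monotonic Cost Sharing: Budget Balance 4.31 for the Multicommodity Rent-or-Buy Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *multicommodity rent-or-buy problem*, $k$ source-sink pairs must be routed in an undirected graph. Capacity on an edge is either rented by the unit or bought outright, and both prices are proportional to the edge's length. Gupta, Kumar, Pál and Roughgarden gave a randomized 12-approximation, later improved to 5. Cost shares drive these analyses, but they are not cross-monotonic, so they do not supply prices for a Moulin mechanism.

We prove an approximation guarantee that comes with such prices. There are cross-monotonic cost shares that, for every set of pairs, pay for a network serving that set and total at most $2+4/\sqrt3<4.31$ times its optimal cost. They give a polynomial-time randomized mechanism that is always group-strategyproof and never runs a deficit. With high probability over its coins, for all bids simultaneously, it charges at most $4.31$ times the optimum and approximates the social cost within $O(\log^2k)$. The same analysis gives a deterministic polynomial-time $4.31$-approximation algorithm.

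## 1 Introduction

An instance of *multicommodity rent-or-buy* (MRoB) consists of a connected undirected graph $G=(V,E)$ with lengths $c_e\ge0$, a number $M>0$, and pairs $(s_i,t_i)$ with demands $w_i>0$ for $i\in[k]$. Buying edge $e$ costs $Mc_e$. Sending a unit of flow over $e$ without buying it costs $c_e$. The optimal cost of serving $S\subseteq[k]$ is thus
$$\mathrm{OPT}(S)=\min_{F\subseteq E}\Big\{Mc(F)+\sum_{i\in S}w_i\,d_{G/F}(s_i,t_i)\Big\},$$
where $d_{G/F}$ is distance after contracting $F$.

Kumar, Gupta and Roughgarden [12] found a deterministic approximation algorithm with a very large constant ratio. Gupta, Kumar, Pál and Roughgarden [8] obtained ratio 12 by buying a Steiner forest on a random sample of the pairs. Becchetti et al. [3] lowered this to $6.83$. Fleischer et al. [5] lowered it to 5, the best ratio we know of in the published literature. The last three algorithms are randomized.

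When the pairs are players with private values, we also need to decide whom to serve and what to charge. The standard tool is a *cross-monotonic* cost-sharing method, under which nobody's share rises when other players join. Such a method yields a group-strategyproof mechanism [14]. Methods with constant budget balance are known for two special cases of MRoB, namely single-sink rent-or-buy [10, 13, 16] and Steiner forest [11]. We have not found one for MRoB itself.

**Our Results:** We strengthen the main theorem of [8] so that the guarantee bounds a sum of cross-monotonic prices, which in turn bounds the cost of the network. The constant is $2+4/\sqrt3<4.31$, compared with 4 for a single sink [10, 13]. A sampled version runs in polynomial time. With high probability it keeps the bound $4.31$ and approximates social cost within $O(\log^2k)$. This order is optimal for Moulin mechanisms with constant budget balance, even for Steiner tree [17].

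We also derandomize the approximation algorithm, though not the polynomial-time mechanism. Our aims are cross-monotonicity and determinism. We do not claim that $4.31$ is the best ratio attainable without these requirements.

The proof has two main ingredients. The first is a way of building the network. We undo a moat-growing process, and whenever enough flow is rented between active moats, we replace it by bought paths. The second is a bound on the time an unsampled pair spends outside the active moats, plus the distance it still has to cover.

**Related Work:** Sampling for rent-or-buy is due to Gupta, Kumar and Roughgarden [9]. Moat growing is from [1, 6], and stretching its stopping times by a factor $\gamma$ is from [8]. Könemann et al. [11] obtained cross-monotonicity for Steiner forest by stopping each pair at half its own distance. We use their stopping times and their equal splitting of growth. They also showed that no cross-monotonic method has budget balance below 2, even for Steiner tree. Gupta and Kumar [7] used their timed process to construct strict cost shares.

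For a single sink, Pál and Tardos [16] achieved budget balance 15. Leonardi and Schäfer [13] and Gupta, Srinivasan and Tardos [10] achieved 4 by charging expected costs in the sampling algorithm, an idea we follow. Williamson and van Zuylen [18] derandomized single-sink sampling by conditional expectations.

Our network construction is a local-ratio argument in the sense of [2], and its key step resembles the partition condition for tree packing [15]. Our social-cost analysis follows the summability method of [4, 17].

## 2 Approximation via Cross-Monotonic Cost Sharing

This section reduces the cost-sharing theorem to three properties of a pair of functions. Sections 3 and 4 construct the functions.

### 2.1 Some Definitions

Let $\ell_i=d_G(s_i,t_i)$. After contracting edges of length zero and serving trivial pairs for free, we may assume that all $c_e$ and $\ell_i$ are positive. Number the pairs so that $\ell_1\le\dots\le\ell_k$. Let $\mathrm{SF}(D)$ be the minimum length of a forest connecting each pair in $D$. Note that
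$$\mathrm{OPT}(S)\ge\min(M,w_i)\,\ell_i\qquad\text{for }i\in S.\tag{2.1}$$

**Definition 2.1** A *cost-sharing method* assigns a share $\chi_i(S)\ge0$ to each $i\in S\subseteq[k]$. It is *cross-monotonic* if $\chi_i(S')\le\chi_i(S)$ whenever $i\in S\subseteq S'$. Together with a choice of network for each $S$, it is *$K$-budget-balanced* if for every $S$,
$$\text{cost of the network for }S\ \le\ \sum_{i\in S}\chi_i(S)\ \le\ K\cdot\mathrm{OPT}(S).$$

Dividing the shares by $K$ gives the other common normalization, in which they sum to at most $\mathrm{OPT}(S)$.

The *Moulin mechanism* starts with $S=[k]$ and repeatedly removes a player whose bid is below its current share. It serves the remaining players and charges them their shares. It is group-strategyproof whenever $\chi$ is cross-monotonic [14]. The *social cost* of an outcome is the network cost plus the values of the unserved players.

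**Definition 2.2** A *$K$-scheme* consists of nonnegative functions $y_i(D)$ for $i\in D$ and $\kappa_i(D)$ for $i\notin D$, with the following properties.

- **(P1)** Both are non-increasing in $D$. Moreover $y_i\le2\ell_i$ and $\kappa_i\le\ell_i$.
- **(P2)** For all $D\subseteq S$, some network for $S$ costs at most $2M\sum_{i\in D}y_i(D)+\sum_{i\in S\setminus D}w_i\kappa_i(D)$.
- **(P3)** For all $D$, $\ \sum_{i\in D}\big(2y_i(D)+\kappa_i(D-i)\big)\le K\cdot\mathrm{SF}(D)$.

### 2.2 The Algorithm ShareMROB

Fix $\delta\in[0,1]$. Call pair $i$ *light* if $w_i<\delta M/k$, *heavy* if $w_i\ge M$, and *medium* otherwise. Set $p_i=0$ for light pairs, $p_i=1$ for heavy pairs, and $p_i=w_i/(M+w_i)$ for medium pairs.

**A1.** Before seeing $S$, put each $i\in[k]$ into a set $R$ independently with probability $p_i$.

**A2.** Given $S$, let $D=R\cap S$ and build the network of (P2).

**A3.** Charge $\chi^R_i(S)=2My_i(D)$ if $i\in D$, and $\chi_i^R(S)=w_i\kappa_i(D)$ if $i\in S\setminus D$.

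### 2.3 Proof of Performance Guarantee

**Theorem 2.3** *Suppose ShareMROB uses a $K$-scheme. For every $R$, the method $\chi^R$ is cross-monotonic and pays for the network built. For every $S$,*
$$\mathbb E\Big[\sum_{i\in S}\chi_i^R(S)\Big]\le(K+\delta)\,\mathrm{OPT}(S).$$

**Proof:** The first assertion follows from (P1) and (P2). For the second, let $F^*$ be optimal for $S$ and let $\rho_i=d_{G/F^*}(s_i,t_i)$. Then
$$\mathrm{SF}(D)\le c(F^*)+\sum_{i\in D}\rho_i\qquad\text{and}\qquad \ell_i\le c(F^*)+\rho_i.\tag{2.2}$$

Medium pairs satisfy $w_i(1-p_i)=Mp_i$, and $D-i$ is independent of the coin for $i$. Heavy pairs are always sampled. Hence every $i\in S$ that is not light satisfies
$$\mathbb E[\chi_i^R(S)]\le M\,\mathbb E\big[\mathbf 1_{i\in D}\,(2y_i(D)+\kappa_i(D-i))\big].\tag{2.3}$$
A light pair pays at most $w_i\ell_i$. By (P3) and (2.2), the expected total is at most
$$KMc(F^*)+KM\sum_{i\in S}p_i\rho_i+\sum_{i\in S\text{ light}}w_i\big(c(F^*)+\rho_i\big)\ \le\ (K+\delta)\,\mathrm{OPT}(S).\tag{2.4}$$
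Here we used that $Mp_i\le w_i$, and that light pairs have $p_i=0$ and total demand at most $\delta M$. ∎

We can now state the main theorem.

**Theorem 2.4**

1. *Every MRoB instance has a cross-monotonic, $(2+4/\sqrt3)$-budget-balanced cost-sharing method. No running time is claimed for this exact method.*
2. *For every $\eta\in(0,1)$ there is a randomized Moulin mechanism whose running time is polynomial in the input size and $\log(1/\eta)$. For every outcome of its coins, its shares are cross-monotonic and pay for its network. With probability at least $1-\eta$, the shares are $4.31$-budget-balanced and, for all truthful bid vectors, the social cost is within a factor $O(\log^2k)$ of optimal.*
3. *MRoB has a deterministic polynomial-time $4.31$-approximation algorithm.*

Theorem 3.1 below provides a $(2+4/\sqrt3)$-scheme. Part 1 then follows from Theorem 2.3 with $\delta=0$: take $\chi=\mathbb E[\chi^R]$, and for each $S$ take the cheapest network over all $R$. Parts 2 and 3 are proved in Appendices A and B.

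## 3 The Growth Process and the Cost Shares

### 3.1 Motivation

In [8], a terminal's stopping time depends on when it meets its partner. A new player can make it stop earlier, which can increase the share of a third player. To avoid this, we fix all stopping times in advance, as in [11].

We must also price an unsampled pair. Its route may pass through many small moats, and entering and leaving them is expensive. We will show that the shares of the sampled pairs can pay for all this through traffic. An unsampled pair then pays only for the two ends of its route and for the gaps between moats.

### 3.2 Timed Runs and the Functions $y$ and $\kappa$

A *source* is a vertex together with a lifetime, and several sources may share a vertex. A source is *alive* at time $x\ge0$ if $x$ is less than its lifetime.

A set of sources defines a *run*. Every vertex $v$ has a radius $r_v(x)$, initially zero. Writing $z^+=\max(z,0)$, the *residual length* of edge $uv$ is
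$$c^x(uv)=\big(c_{uv}-r_u(x)-r_v(x)\big)^+.$$
Edges of residual length zero are *tight*, and the connected components they form are the *moats*. A moat and its vertices are *active* if the moat contains a living source. Radii of active vertices grow at unit rate, and the other radii stay fixed.

An *event* occurs when an edge becomes tight or a source dies. Let $d_x$ denote distance under $c^x$. Let $u_v(x)=x-r_v(x)$ be the time that $v$ has spent inactive.

Put $T_i=\ell_i/2$ and fix $\gamma\in[1,2]$. In the *plain run* on $D$, both terminals of each $i\in D$ are sources with lifetime $T_i$. In the *stretched run* on $D$, their lifetime is $\gamma T_i$. The next two definitions refer to the stretched run.

**The function $y$:** Let $n_s(x)$ be the number of living sources in the moat of $s$ at time $x$. For $i\in D$, set
$$y_i(D)=\int_0^{\gamma T_i}\Big(\frac1{n_{s_i}(x)}+\frac1{n_{t_i}(x)}\Big)dx.$$
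Thus $Y(D):=\sum_{i\in D}y_i(D)$ is the integral over time of the number of active moats.

**The function $\kappa$:** For any pair $i$ and time $\theta$, let
$$\varphi_i(\theta)=u_{s_i}(\theta)+u_{t_i}(\theta)+d_\theta(s_i,t_i).$$
For $i\notin D$, set $\kappa_i(D)=\min_{\theta\ge0}\varphi_i(\theta)$. The function $\varphi_i$ is concave between consecutive events and increasing after the last one. The minimum is therefore attained at time 0 or at an event.

**Theorem 3.1** *For every $\gamma\in[1,2]$, the functions $y$ and $\kappa$ form a $K_\gamma$-scheme, where*
$$K_\gamma=\max\{\,2+4/\gamma,\ \ 2+\gamma+1/\gamma\,\}.$$
*For fixed rational $\gamma$, the functions and the network in (P2) are computable in polynomial time.*

At $\gamma=\sqrt3$ both terms equal $2+4/\sqrt3$. For algorithms we use $\gamma=1.732$, which gives $K_\gamma<4.3095$.

## 4 Proof of Theorem 3.1

### 4.1 Some Easy Facts

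**Lemma 4.1** *Runs have the following properties.*

(a) *Adding sources or increasing lifetimes can only enlarge the radii, the moats and the set of active vertices at each time.*

(b) *Let $C$ be a moat at time $x$. Deleting sources outside $C$ does not change the run inside $C$ up to time $x$.*

(c) *For $x\le x'$ and vertices $u,v$,*
$$d_{x'}(u,v)\le\big(d_x(u,v)-[r_u(x')-r_u(x)]-[r_v(x')-r_v(x)]\big)^+.$$

(d) *For each edge $e$, the number of active moats with $e$ on their boundary integrates over time to at most $c_e$.*

(e) *Let $B$ and $X$ be sets of sources, with those in $X$ having infinite lifetime. Suppose that in the run on $B\cup X$, vertex $v$ shares a moat with a source of $X$ at time $x$. Then for some $z\in X$, it shares a moat with $z$ at time $x$ in the run on $B\cup\{z\}$.*

**Proof:** (a) Use induction over the events of both runs. Larger radii give larger moats, and hence more active vertices until the next event.

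(b) No edge leaving $C$ is tight by time $x$. By (a), this remains true after the deletion. In both runs, then, $C$ evolves as it would in the graph $G[C]$.

(c) Suppose $u$ and $v$ are in different moats, and consider a shortest residual path between them. Its first non-tight edge starts in the moat of $u$, and its last one ends in the moat of $v$. So its length falls at least as fast as $r_u+r_v$ grows.

(d) A boundary edge is not tight, and its residual length falls at a rate equal to this number.

(e) Let $h(v)$ be the first time that $v$ shares a moat with a source of $X$ in the full run. By (b), until time $h(v)$ the radius of $v$ is the same as in the run on $B$. Afterwards it grows at unit rate.

We find by induction on $h(v)$ a source $z(v)\in X$ whose moat contains $v$ at time $h(v)$ in the run on $B\cup\{z(v)\}$. In that run, $v$ then has the same radius as in the full run at all times.

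If $h(v)=0$, then $v$ itself carries a source of $X$. Otherwise take a path from a source of $X$ to $v$ that is tight at time $h(v)$, and let $u$ be its last vertex with $h(u)<h(v)$. At time $h(v)$, the vertices after $u$ have the same radii as in the run on $B$. So the subpath from $u$ to $v$ is also tight in the run on $B\cup\{z(u)\}$, and we take $z(v)=z(u)$. ∎

By (a), $y_i$ and $\kappa_i$ are non-increasing in $D$. Also $y_i\le\gamma\ell_i$ and $\kappa_i\le\varphi_i(0)=\ell_i$. This proves (P1).

### 4.2 Building the Network

A *routing* assigns a walk to each pair. Its *$b$-cost* under edge lengths $b$ is $\sum_eb(e)\min\{M,\mathrm{load}(e)\}$. This is its cost under the best choice of bought edges. It is linear in $b$, and shortcutting walks to paths does not increase it.

**Lemma 4.2** *Consider a loopless multigraph with lengths $b\ge0$ and a vertex set $A$. Let $g(e)$ be the number of endpoints of $e$ in $A$. Let $o_i\in\{0,1,2\}$ count the terminals of pair $i$ outside $A$. In polynomial time, any routing can be changed into one with no larger $b$-cost and with $g$-cost at most*
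$$2M|A|+\sum_iw_io_i.$$

**Proof:** Assume the walks are paths, and let $F$ be the set of edges with load at least $M$. Cut each path at its vertices in $A$. Call a piece with both ends in $A$ a *hop*. A hop $h$ has the weight $w_h$ of its pair and the length $\lambda_h=b(h\setminus F)$. Each hop has $g$-length 2. The remaining pieces of path $i$ have total $g$-length at most $o_i$.

Regard the hops as edges on $A$ and run Kruskal's algorithm with lengths $\lambda$. Suppose it selects $h_1,\dots,h_r$ in this order. Let $W_j$ be the total weight of hops whose ends are not connected by $h_1,\dots,h_j$. Choose $q\in\{0,\dots,r\}$ to minimize $W_q+Mq$. Since $W_r=0$, we have
$$W_q+Mq\le M|A|,\qquad\text{and}\qquad W_j-W_q\ge M(q-j)\ \text{ for }j\le q.$$

Call a hop *internal* if its ends are connected by $h_1,\dots,h_q$. Reroute every internal hop along these $q$ hops. Buying them and renting all the other pieces shows that the new $g$-cost is at most $2Mq+2W_q+\sum_iw_io_i$, as required.

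For the $b$-cost, fix $z\ge0$ and suppose that exactly $j<q$ of $h_1,\dots,h_q$ have length at most $z$. The hops counted by $W_j-W_q$ are internal. By Kruskal's rule, they have length at least $\lambda_{h_{j+1}}>z$. So the internal hops longer than $z$ weigh at least $M(q-j)$. Integrating over $z$ gives
$$M\sum_{j\le q}\lambda_{h_j}\le\sum_{h\text{ internal}}w_h\lambda_h.$$
Thus the rent saved on internal hops pays for buying $h_1,\dots,h_q$ in addition to $F$. ∎

**Lemma 4.3** *Property (P2) holds.*

**Proof:** Consider the stretched run on $D$. For $i\in S\setminus D$, let $\theta_i$ minimize $\varphi_i$. For $i\in D$, let $\theta_i=T_i$, so that $\varphi_i(\theta_i)=0$ by Lemma 4.1(c). The *breakpoints* are time 0, the events, and the times $\theta_i$.

We visit the breakpoints in decreasing order. At breakpoint $x$ we keep a routing of the pairs with $\theta_i\ge x$, and we track its $c^x$-cost. Pair $i$ is inserted at time $\theta_i$ along a shortest residual path. This adds at most $w_id_{\theta_i}(s_i,t_i)$.

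Consider the step from a breakpoint $x'$ to the preceding one $x$. Contract the moats at time $x$, delete loops, and let $A$ be the set of active moats. On the remaining edges,
$$c^x=c^{x'}+(x'-x)\,g.$$
Project the routing to this graph and apply Lemma 4.2 with $b=c^{x'}$. Then lift it back to $G$ using tight edges inside the moats, which have $c^x$-length zero. The tracked cost rises by at most
$$(x'-x)\Big(2M|A|+\sum_{i:\,\theta_i\ge x'}w_io_i\Big).$$

Over all steps, the first term sums to $2MY(D)$. The term for pair $i$ sums to $w_i\big(u_{s_i}(\theta_i)+u_{t_i}(\theta_i)\big)$. Since $c^0=c$, the final routing costs at most $2MY(D)+\sum_{i\in S}w_i\varphi_i(\theta_i)$. There are $O(|E|+k)$ breakpoints, so the construction takes polynomial time for rational $\gamma$. ∎

### 4.3 Bounding the Price of an Unsampled Pair

Fix a set $D$ and a pair $i$, and write $s,t,T$ for $s_i,t_i,T_i$. Call $j\in D$ *earlier* if $j<i$ and *later* if $j>i$. Let $B$ be the set of terminals of the earlier pairs, with their plain lifetimes $T_j$.

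For two terminals $v,z$, the *test run* has the sources $B$ together with $v$ and $z$, both with infinite lifetime. Let $m(v,z)$ be the time at which $v$ and $z$ first share a moat in this run. Define
$$\tau=m(s,t),\qquad a_v=\min\big(\{\tau\}\cup\{m(v,z):z\text{ is a terminal of a later pair}\}\big)\quad\text{for }v\in\{s,t\},$$
$$f_i(D)=\min\Big\{\ell_i,\ \ 4\tau,\ \ \frac4\gamma(a_s+a_t)\Big\}.$$
By Lemma 4.1(c), $\tau\le T$. The value $f_i(D)$ does not depend on whether $i\in D$. By Lemma 4.1(a), it is non-increasing in $D$.

**Lemma 4.4** *If $i\notin D$, then $\kappa_i(D)\le f_i(D)$.*

**Proof:** Throughout, $u$, $d$ and $\varphi=\varphi_i$ refer to the stretched run on $D$. We have $\varphi(0)=\ell_i$, so two bounds remain.

*Step 1: paths in test runs.* In the test run for $v,z$, record an edge whenever it becomes tight and joins two moats, handling ties one at a time. The recorded edges form a forest in which every moat is connected. The $v$–$z$ path $Q$ of this forest therefore meets every moat in a subpath, possibly empty.

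Say that an active moat *pays* at unit rate for each edge of $Q$ on its boundary. By time $m(v,z)$, each edge $e$ of $Q$ has received exactly $c_e$. Until then, the moat of $v$ has exactly one edge of $Q$ on its boundary, so it pays $m(v,z)$ in total. The same holds for the moat of $z$.

In the test runs used below, every source other than $s$ and $t$ belongs to $D$. During the period considered, it is alive in the stretched run whenever it is alive in the test run. By Lemma 4.1(a) and (b), an active test moat that avoids the sources $s,t$ then lies inside an active moat of the stretched run at the same time. Its payments are therefore also deducted from the residual lengths of the stretched run.

For the test run on $s,t$, this gives $d_\tau(s,t)\le2\tau$. Hence $\varphi(\tau)\le4\tau$.

*Step 2: inactive time.* We claim that for $v\in\{s,t\}$,
$$a_v<\tau\quad\Longrightarrow\quad u_v(\gamma T)\le2a_v.\tag{4.1}$$
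Let $z$ be a terminal of a later pair with $m(v,z)=a_v$. In the stretched run, $z$ is alive throughout $[0,\gamma T)$. Step 1 gives $d_{a_v}(v,z)\le a_v$. If $2a_v\le\gamma T$, then Lemma 4.1(c) puts $v$ in the moat of $z$ by time $2a_v$, and $v$ stays active until $\gamma T$. Otherwise (4.1) is trivial.

Let $L=a_s+a_t$. It remains to prove $\kappa_i(D)\le4L/\gamma$.

*Step 3: the case $a_s,a_t<\tau$.* Put $U=u_s(\gamma T)+u_t(\gamma T)$. Lemma 4.1(c) always gives
$$\varphi(\gamma T)\le U+\big(U-2(\gamma-1)T\big)^+.\tag{4.2}$$
In the present case $U\le2L$ by (4.1). If $T\le2L/\gamma$, then $\varphi(0)=2T\le4L/\gamma$. If $T>2L/\gamma$, then
$$\varphi(\gamma T)\le\max\{2L,\ 4L-2(\gamma-1)T\}\le4L/\gamma.$$

*Step 4: the remaining case.* By symmetry assume $a_s=\tau$. We have $u_t(\gamma\tau)\le2a_t$. This follows from (4.1) if $a_t<\tau$, and from $\gamma\le2$ if $a_t=\tau$. We will find a time $\theta\le\gamma\tau$ with
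$$\theta+d_\theta(s,t)\le(4-\gamma)\tau.\tag{4.3}$$
This suffices: since $u_s(\theta)\le\theta$ and $2\le4-\gamma\le4/\gamma$, we get
$$\varphi(\theta)\le(4-\gamma)\tau+2a_t\le4L/\gamma.$$

Let $Q$ be the path of the test run on $s,t$. Call a moat of this run *foreign* if it is active, meets $Q$, and contains neither $s$ nor $t$. If there is no foreign moat before time $\tau$, then $c(Q)=2\tau$ and $\theta=0$ works.

Otherwise, let $x\le\tau$ be the supremum of the times before $\tau$ at which a foreign moat exists. Choose a vertex $v$ of $Q$ in a moat that is foreign just before time $x$. This moat contains a terminal of an earlier pair $j$ with $T_j\ge x$. In the stretched run, $v$ is therefore active throughout $[x,\gamma x)$.

Set $\alpha=d_x(s,v)$ and $\beta=d_x(v,t)$. All foreign payments are made by time $x$, so $\alpha+\beta\le2\tau$. Before time $x$, the moat of $t$ pays only for the part of $Q$ between $v$ and $t$. Hence $\alpha\le\tau+(\tau-x)$, and symmetrically $\beta\le2\tau-x$.

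Let $\sigma=\min\{\alpha,\beta,(\gamma-1)x\}$ and $\theta=x+\sigma\le\gamma\tau$. Applying Lemma 4.1(c) on both sides of $v$ gives
$$\theta+d_\theta(s,t)\le x+\alpha+\beta-\sigma.$$
If $\sigma=\min\{\alpha,\beta\}$, the right side equals $x+\max\{\alpha,\beta\}\le2\tau$. Otherwise it is at most $2\tau+(2-\gamma)x\le(4-\gamma)\tau$. Either way (4.3) holds. ∎

### 4.4 Adding Up the Shares

**Lemma 4.5** *For every $D$, $\ 2Y(D)+\sum_{i\in D}f_i(D)\le K_\gamma\,\mathrm{SF}(D)$.*

**Proof:** Partition $D$ according to the trees of an optimal Steiner forest. Evaluating $y_i$ and $f_i$ on the part containing $i$ can only increase them. So we may assume that a single tree $H$ contains all terminals of $D$, and prove the bound $K_\gamma c(H)$.

Let $h$ be the largest index in $D$, and let $P$ be the $s_h$–$t_h$ path in $H$. Then $c(P)\ge\ell_h$. We use three observations about a moat containing a terminal of $D$:

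- If it misses $P$, its boundary contains an edge of $H\setminus P$.
- If it meets $P$ and contains neither end of $P$, its boundary contains two edges of $P$.
- If it contains exactly one end of $P$, its boundary contains an edge of $P$.

*The stretched run.* At a time $x<\gamma T_h$, suppose that $n_P(x)$ active moats meet $P$ and $n_O(x)$ miss it. No moat is active at later times. The moats meeting $P$ have at least $2(n_P(x)-1)$ boundary incidences with $P$, whether or not $s_h$ and $t_h$ share a moat. By Lemma 4.1(d),
$$\int_0^{\gamma T_h}n_O\,dx\le c(H\setminus P),\qquad\int_0^{\gamma T_h}2(n_P-1)\,dx\le c(P).$$
Since $2\gamma T_h\le\gamma c(P)$, it follows that
$$2Y(D)\le2c(H\setminus P)+(1+\gamma)\,c(P).\tag{4.4}$$

*The plain run.* For a terminal $v$ of pair $i\in D$, take $a_v\le T_i$ as in Section 4.3. Say that $v$ *owns* its moat at each time $x<a_v$. At such a time all terminals of pairs $j\ge i$ in $D$ are alive.

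Apply Lemma 4.1(e) with $X$ consisting of these terminals other than $v$, and with $v$ and the earlier terminals as the remaining sources. It shows that the owned moat contains no terminal of $X$, since otherwise $a_v\le x$. Consequently, no moat has two owners at once. Also, a moat owned by a terminal of a pair $i<h$ contains neither end of $P$.

Split the total ownership time of the pairs $i<h$ into $L_P$, when the owned moat meets $P$, and $L_O$, when it does not. Let $\tau_h$ be the value of $\tau$ for pair $h$. Each end of $P$ owns its moat until time $\tau_h$. Owned moats are active, so Lemma 4.1(d) gives
$$L_O\le c(H\setminus P),\qquad 2L_P+2\tau_h\le c(P).$$

For pair $h$, we average two of the terms defining $f_h$ to get $f_h\le(1-\frac1\gamma)\ell_h+\frac1\gamma\cdot4\tau_h$. For the other pairs we use the third term. This gives
$$\sum_{i\in D}f_i\le\frac4\gamma(L_O+L_P+\tau_h)+\Big(1-\frac1\gamma\Big)\ell_h\le\frac4\gamma\,c(H\setminus P)+\Big(1+\frac1\gamma\Big)c(P).\tag{4.5}$$

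In the sum of (4.4) and (4.5), the coefficient of $c(H\setminus P)$ is $2+4/\gamma$, and that of $c(P)$ is $2+\gamma+1/\gamma$. ∎

By Lemma 4.4, $\kappa_i(D-i)\le f_i(D-i)=f_i(D)$. So Lemma 4.5 implies (P3), and Theorem 3.1 is proved.

## References

[1] A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 1995.

[2] R. Bar-Yehuda. One for the price of two: a unified approach for approximating covering problems. *Algorithmica*, 2000.

[3] L. Becchetti, J. Könemann, S. Leonardi, M. Pál. Sharing the cost more efficiently: improved approximation for multicommodity rent-or-buy. *ACM Trans. Algorithms*, 2007.

[4] S. Chawla, T. Roughgarden, M. Sundararajan. Optimal cost-sharing mechanisms for Steiner forest problems. *WINE*, 2006.

[5] L. Fleischer, J. Könemann, S. Leonardi, G. Schäfer. Simple cost sharing schemes for multicommodity rent-or-buy and stochastic Steiner tree. *STOC*, 2006.

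[6] M. X. Goemans, D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

[7] A. Gupta, A. Kumar. Greedy algorithms for Steiner forest. *STOC*, 2015. arXiv:1412.7693.

[8] A. Gupta, A. Kumar, M. Pál, T. Roughgarden. Approximation via cost-sharing: a simple approximation algorithm for the multicommodity rent-or-buy problem. *FOCS*, 2003.

[9] A. Gupta, A. Kumar, T. Roughgarden. Simpler and better approximation algorithms for network design. *STOC*, 2003.

[10] A. Gupta, A. Srinivasan, É. Tardos. Cost-sharing mechanisms for network design. *APPROX*, 2004.

[11] J. Könemann, S. Leonardi, G. Schäfer, S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.*, 2008.

[12] A. Kumar, A. Gupta, T. Roughgarden. A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. *FOCS*, 2002.

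[13] S. Leonardi, G. Schäfer. Cross-monotonic cost sharing methods for connected facility location games. *Theoret. Comput. Sci.*, 2004.

[14] H. Moulin, S. Shenker. Strategyproof sharing of submodular costs: budget balance versus efficiency. *Economic Theory*, 2001.

[15] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.

[16] M. Pál, É. Tardos. Group strategyproof mechanisms via primal-dual algorithms. *FOCS*, 2003.

[17] T. Roughgarden, M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *J. ACM*, 2009.

[18] D. P. Williamson, A. van Zuylen. A simpler and better derandomization of an approximation algorithm for single source rent-or-buy. *Oper. Res. Lett.*, 2007.

## A The Polynomial-Time Mechanism

In both appendices we take $\gamma=1.732$, $K=K_\gamma$ and $\delta=10^{-4}$, so that $K+4\delta<4.31$. Asymptotic bounds are for $k\ge2$.

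For an ordering $i_1,\dots,i_q$ of a set $S$, the *sequential sum* of a method $\chi$ is $\sum_j\chi_{i_j}(\{i_1,\dots,i_j\})$.

**Lemma A.1** *For every fixed ordering of $S$, the expected sequential sum of $\chi^R$ is $O(\log^2k)\,\mathrm{OPT}(S)$.*

**Proof:** By (2.2), light pairs contribute $O(\mathrm{OPT}(S))$, and $M\,\mathbb E[\mathrm{SF}(D)]\le\mathrm{OPT}(S)$ for $D=R\cap S$. Let $D_i$ consist of $i$ and its predecessors in $D$ under the given ordering. By (2.3), it suffices to show
$$\sum_{i\in D}\big(2y_i(D_i)+\kappa_i(D_i-i)\big)=O(\log^2k)\,\mathrm{SF}(D).$$

For a terminal $v$ of pair $i$, let $\nu(v,x)$ count the terminals of $D_i-i$ that are alive at time $x$ in the stretched run and lie within distance $x$ of $v$ in $G$. By Lemma 4.1(c), they share a moat with $v$ at time $x$, whether or not pair $i$ is present. In particular, $v$ is inactive only when $\nu(v,x)=0$. Inequality (4.2) gives $\kappa_i\le2U$, so
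$$2y_i(D_i)+\kappa_i(D_i-i)\le4\sum_{v\in\{s_i,t_i\}}\int_0^{\gamma T_i}\frac{dx}{1+\nu(v,x)}.$$

Fix $x>0$. Among the living terminals of $D$, choose a maximal set of centers with pairwise distances greater than $x/2$. Each center is at distance more than $x$ from its partner. Viewing edges as segments, the balls of radius $x/4$ around the centers are disjoint, and each contains length at least $x/4$ of any Steiner forest for $D$. So there are at most $4\,\mathrm{SF}(D)/x$ centers.

Assign each living terminal to a nearest center. Each group has diameter at most $x$, so its $j$-th terminal in the ordering has $\nu\ge j-2$. A group therefore contributes $O(\log k)$ to $\sum_v1/(1+\nu(v,x))$.

This sum over living terminals is thus at most $\min\{2k,\ O(\log k)\,\mathrm{SF}(D)/x\}$, and it vanishes for $x\ge\mathrm{SF}(D)$. Integrating separately below and above $\mathrm{SF}(D)/k$ proves the bound. ∎

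**Proof of Theorem 2.4, part 2:** Before receiving the bids, draw independent samples $R_1,\dots,R_N$. Let $\chi$ be the average of the methods $\chi^{R_r}$, and serve $S$ with the cheapest of the $N$ networks. By Theorem 2.3, $\chi$ is always cross-monotonic and pays for this network.

By (P1) and (2.1), every share of a player $i\in S$ under $\chi^R$ is at most $(4k/\delta)\,\mathrm{OPT}(S)$. Indeed, sampled pairs are not light, and unsampled pairs are not heavy. So the total for $S$ and each sequential sum over $S$ lie in $[0,\Lambda\,\mathrm{OPT}(S)]$, where $\Lambda=4k^2/\delta$.

There are at most $2(k+1)^k$ such totals and sequential sums. Take
$$N=\big\lceil(\Lambda/\delta)^2\ln\big(2(k+1)^k/\eta\big)\big\rceil.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ none of their averages exceeds its expectation by more than $\delta\,\mathrm{OPT}(S)$. In that event $\chi$ is $(K+2\delta)$-budget-balanced, and all its sequential sums are $O(\log^2k)\,\mathrm{OPT}(S)$.

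Assume this event occurs. Let the players have values $v_i\ge0$, let $S$ be the set served, and let $S^*$ minimize social cost. Order $S^*\setminus S$ in reverse order of removal. By cross-monotonicity, each player's value is at most its term in the sequential sum. Hence
$$\sum_{i\in S^*\setminus S}v_i=O(\log^2k)\,\mathrm{OPT}(S^*).$$
Served players pay at most their values, so the network costs at most
$$\sum_{i\in S\cap S^*}\chi_i(S\cap S^*)+\sum_{i\in S\setminus S^*}v_i\ \le\ 4.31\,\mathrm{OPT}(S^*)+\sum_{i\in S\setminus S^*}v_i.$$
The social cost is therefore at most $O(\log^2k)\,\mathrm{OPT}(S^*)+\sum_{i\notin S^*}v_i$. ∎

## B Derandomization

**Proof of Theorem 2.4, part 3:** Take $S=[k]$ and write $\mathrm{OPT}=\mathrm{OPT}(S)$. For a sample $D$, define
$$\Delta(D)=\sum_{i\text{ medium}}\big(w_i\mathbf 1_{i\notin D}-M\mathbf 1_{i\in D}\big)f_i(D).$$
By Lemmas 4.3–4.5, the network built from $D$ costs at most
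$$KM\,\mathrm{SF}(D)+\Delta(D)+\sum_{i\text{ light}}w_i\ell_i.\tag{B.1}$$
The term of $\Delta$ for pair $i$ has mean zero even after conditioning on all other coins. This is because $f_i$ does not depend on the coin for $i$, and $w_i(1-p_i)=Mp_i$.

*The estimator.* Consider $N=\lceil Kk^3/\delta^3\rceil$ independent samples $D_1,\dots,D_N$. Let $q_i$ be the fraction of them that contain $i$, and put
$$Z=\frac1N\sum_{r=1}^N\Delta(D_r)+\sum_{i\text{ medium}}\frac{KM\ell_i\,k}{\delta p_i}\,(q_i-p_i)^2.$$
For medium pairs, $\mathbb E[(q_i-p_i)^2]\le p_i/N$, and $M\ell_i\le(k/\delta)\,\mathrm{OPT}$ by (2.1). Hence $\mathbb E[Z]\le\delta\,\mathrm{OPT}$.

Any outcome with $Z\le\mathbb E[Z]$ is good enough. To see this, average (B.1) over the samples and apply (2.2) and (2.4). Since $\rho_i\le\ell_i$, and $q_i=p_i$ for light and heavy pairs, the average cost is at most
$$(K+\delta)\,\mathrm{OPT}+\frac1N\sum_r\Delta(D_r)+KM\sum_{i\text{ medium}}\ell_i\,|q_i-p_i|.$$
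Now use
$$|q_i-p_i|\le\frac{k}{\delta p_i}(q_i-p_i)^2+\frac{\delta p_i}{4k}\qquad\text{and}\qquad Mp_i\ell_i\le\mathrm{OPT}.$$
The average cost is then at most $(K+\delta+K\delta/4)\,\mathrm{OPT}+Z\le(K+4\delta)\,\mathrm{OPT}$. We output the cheapest of the $N$ networks.

*Fixing the coins.* Fix the $N$ coins of pair 1, then those of pair 2, and so on. Each time, choose a value that does not increase the conditional expectation of $Z$. It remains to show that these expectations can be computed.

The quadratic terms need only binomial means and variances. Consider the term for pair $i$ in $\Delta(D_r)$. If its own coin is not yet fixed, its conditional expectation is zero.

Otherwise, the coins of all earlier pairs in $D_r$ are fixed as well. We can then compute $\tau$ and all the meeting times $m(v,z)$ of Section 4.3. Each of $a_{s_i}$ and $a_{t_i}$ takes one of $O(k)$ known values, none larger than $\tau$.

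For $x,x'<\tau$, the event $\{a_{s_i}>x,\ a_{t_i}>x'\}$ says exactly that no sampled pair $j>i$ has a terminal $z$ with $m(s_i,z)\le x$ or $m(t_i,z)\le x'$. Its conditional probability is a product over the coins of those pairs. These probabilities determine the joint distribution of $(a_{s_i},a_{t_i})$, and hence the conditional expectation of $f_i(D_r)$, in polynomial time. ∎
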